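\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bn}{\bar n}
\newcommand{\hop}{\mathrm{hop}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}
\title{Identifying the Infection Regions of a Widespread Outbreak in Bounded-Degree Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an infection starts from several sources, one wants to know which source is responsible for each infected node. This becomes hard once the infection regions touch in many places. We study the problem for the susceptible-infected model on a random network (the configuration model) with $N$ nodes and any degrees between $3$ and a constant. The sources start together, at nodes chosen independently of the wiring. Their number is unknown and may be polynomial in $N$. After an unknown time of at least $\epsilon\log N$, we see the $n$ infected nodes, their connections and their degrees. We give a near-linear time algorithm with the following guarantees, which hold at any fixed confidence level while $n/N$ is bounded away from one. It counts the sources up to a factor $1-o(1)$ and locates a typical source within a bounded number of hops. It attributes a positive fraction of the infected nodes correctly, and the misattributed fraction is $O(n/N+N^{-c})$. With two or more sources and $n/N\ge N^{-c}$, this order cannot be improved, even if all infection times are revealed. If the number of sources tends to infinity but is $o(N)$, and $n/N\to1$, then no estimator attributes a positive fraction correctly. Finally, in a regime with many sources and $n/N$ tending slowly to zero, the Voronoi partition about the true sources is wrong on almost every node, while our algorithm is right on almost every node.
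\end{abstract}

\section{Introduction}

A disease is often brought into a population many times. A computer virus may be planted on many machines, and a rumor may be seeded by many accounts. When the outbreak is investigated, the separate clusters have usually merged. Finding the sources then answers only part of the question. To learn which introductions mattered, one has to divide the infected nodes among them.

Luo, Tay and Leng \cite{LTL} formulated this task. From one snapshot of the infected nodes, with no time stamps, one is to estimate the number of sources, their identities, and their \emph{infection regions}. We consider it in sparse random networks, at all stages of the outbreak. If $n$ of the $N$ nodes are infected, then about $n^2/N$ edges join different regions. A transmission chain has length of order $\log N$, and a single wrong step can lead to the wrong source. One might therefore expect attribution to fail as soon as $n/N$ is much larger than $1/\log N$. We show that it remains possible at every infected fraction below one, because a snapshot lets us estimate how long ago nodes were infected.

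\subsection{Related Works}

For one source, Shah and Zaman analyzed rumor centrality on regular, geometric and random trees \cite{SZ11,SZ16}. Khim and Loh \cite{KL} constructed confidence sets of bounded size on regular trees. For several sources, \cite{LTL} proves correct detection of at most two sources in a class of geometric trees. It also shows that the Voronoi partition is the most likely infection partition of a tree when the paths between sources meet only at sources. For general graphs it proposes a heuristic built on that partition.

Chen, Zhu and Ying \cite{CZY} treat several sources on trees in a model with recovery. The closest result that we know for graphs with cycles is by Zhu, Chen and Ying \cite{ZCY}. They find a given constant number of sources of a discrete-time epidemic on an Erd\H{o}s--R\'enyi graph of mean degree $\mu=\Omega(\log N)$, observed before time $\frac23\log N/\log\mu$. They do not estimate regions. Nguyen et al.\ \cite{Ng} allow an unknown number of sources and approximate a surrogate objective. Ghio et al.\ \cite{Gh} study inference on sparse random graphs by belief propagation and the cavity method. A recent survey is \cite{Zhan}.

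A related problem is to recover the trees of a randomly grown forest to which noise edges have been added \cite{CX}. Wang and Xu \cite{WX} prove guarantees there for selected subsets of nodes, such as those near the roots. The forward problem, which concerns the sizes of the regions and the lengths of the chains, is well understood \cite{ADMP,BHH}. We know of no earlier guarantee for recovering the regions when a constant fraction of a sparse random network is infected.

Several of our tools are standard. We reveal the graph as the infection spreads, as in \cite{ADMP,BHH}, and use a spine change of measure \cite{LPP}. Averaging along a flow of bounded energy is an idea from reconstruction on trees \cite{EKPS}. One lower bound uses resampling in the spirit of noise sensitivity \cite{BKS}.

\subsection{Our Contributions}

We work with the spreading model of \cite{LTL} on a random network with bounded degrees, all at least $3$. The $k$ sources are placed independently of the wiring, the snapshot is taken at a time $t\ge\epsilon\log N$, and the degrees of the infected nodes are observed. Neither $k$ nor $t$ is known.
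\begin{enumerate}[(i)]
\item While $n/N$ is bounded away from one, we estimate $k$ up to a factor $1-o(1)$, and exactly if $k$ is at most a small power of $N$. A typical source is located within $O(1)$ hops (Theorem~\ref{th:src}).
\item In the same range, we estimate the regions with error fraction $O(n/N+N^{-c})$ in $O(n\log N)$ operations. Among nodes infected at least $a\le t/2$ time units before the snapshot, the first term gains a factor $e^{-a/2}$. Hence a positive fraction of the nodes is attributed correctly, however many sources there are (Theorem~\ref{th:reg}). This is our main result.
\item Both conclusions are sharp. For $k\ge2$ and $n/N\ge N^{-c}$, every estimator has error of order at least $n/N$. If $k\to\infty$, $k=o(N)$ and $n/N\to1$, every estimator is wrong on almost all nodes (Theorem~\ref{th:low}).
\item When $t$ is a small multiple of $\log N$ and $n/N\to0$ slowly, the Voronoi partition is wrong on almost all nodes, even if it is given the true sources (Theorem~\ref{th:vor}).
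\end{enumerate}

Section~\ref{sec:model} describes the model. Section~\ref{sec:alg} presents the algorithm and its guarantees, and Section~\ref{sec:lim} the negative results. Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

Each of $N$ nodes $v$ has $d_v$ numbered half-edges, and $D=\sum_v d_v$ is even. The network $G$ is formed by pairing the half-edges uniformly at random. The edges carry independent exponential weights $\omega_e$ of mean $1$. Paths are always self-avoiding, and logarithms are natural.

Let $S$ be the set of $k\ge1$ \textbf{infection sources}. The infection time $T(v)$ is the least weight of a path from $S$ to $v$. This is the susceptible-infected model with unit rates. The minimizing path is the \textbf{chain} of $v$, and $s(v)$ is its source. Let $A_u=\{v:T(v)\le u\}$. The snapshot is taken at time $t$, and we write $A=A_t$ and $n=|A|$. The \textbf{age} of $v$ is $h(v)=t-T(v)$. The chains of the nodes in $A$ form the \textbf{transmission forest}, whose trees are the \textbf{infection regions}.

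We observe the \textbf{infection graph}, which is the subgraph induced by $A$, together with the degrees $d_v$ for $v\in A$. In a regular network the degrees carry no further information. If the half-edges are not numbered, the observer numbers them at random.

Define
\[
\nu=\frac1D\sum_v d_v(d_v-1),\qquad \lambda=\nu-1,\qquad \bn=ke^{\lambda t},\qquad \theta=\bn/N .
\]
The degrees, $S$ and $t$ may depend on $N$, and all statements are for large $N$. The constants $\Delta\ge3$, $\epsilon\in(0,1]$ and $\Theta\ge1$ are fixed but arbitrary.

\begin{assumption}\label{a1}
We have $3\le d_v\le\Delta$ for all $v$. The set $S$ is fixed before the pairing is drawn, and $k=o(N)$.
\end{assumption}
\begin{assumption}\label{a2}
We have $t\ge\epsilon\log N$ and $\theta\le\Theta$.
\end{assumption}

These assumptions give $\lambda\ge1$, $t\le2\log N$ and $k/N\le\Theta e^{-t}\le\Theta N^{-\epsilon}$. The next lemma, proved in Appendix~\ref{app:growth}, identifies $\theta$ with the infected fraction up to constants.

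\begin{lemma}\label{lem:growth}
Let $\eta>0$. Under Assumption~\ref{a1} there is a constant $M$ such that, with probability at least $1-\eta$, we have $|A_u|\ge\min(ke^{\lambda u},N)/M$ for all $u\ge0$. If Assumption~\ref{a2} also holds, $M$ can be chosen so that the event
\[
\cE=\Big\{n\le(1-1/M)N,\ \text{ and }\ M^{-1}\bn e^{-\lambda a}\le|A_{t-a}|\le M\bn e^{-a/2}\text{ for all }0\le a\le t\Big\}
\]
has probability at least $1-\eta$.
\end{lemma}

If $\theta\to\infty$ then $n/N\to1$ in probability (Appendix~\ref{app:low}). So, by taking $\Theta$ large, Assumption~\ref{a2} covers any infected fraction below one.

We fix $\eta\in(0,1/4]$ and the corresponding event $\cE$, and write $\E[X;\cE]=\E[X\mathbf 1_{\cE}]$. The letters $C$ and $c$ denote positive constants that depend only on $\Delta,\epsilon,\Theta,\eta$ and may change from line to line. The algorithm knows $N$ and these four parameters. Since $G$ is simple with probability bounded away from zero \cite{Bol}, our upper bounds on probabilities and expectations also hold, up to a constant factor, for a uniform simple graph with the given degrees.

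\begin{table}[!t]
\centering
\caption{Main notation.}
\begin{tabular}{|c|l|}\hline
$N,\ n,\ k$ & numbers of nodes, infected nodes and sources\\\hline
$\lambda=\nu-1$ & growth rate of the infection\\\hline
$\bn,\ \theta$ & nominal size $ke^{\lambda t}$ and nominal infected fraction $\bn/N$\\\hline
$h(v),\ s(v)$ & age and source of node $v$\\\hline
$g(e)$ & value of the probe at half-edge $e$\\\hline
$\rho(\pi)$ & reading of segment $\pi$\\\hline
$L,\ R$ & depth of a probe, number of interior nodes of a segment\\\hline
\end{tabular}
\end{table}

\section{Identifying Infection Sources and Regions for Random Networks}\label{sec:alg}

Assumptions~\ref{a1} and \ref{a2} hold throughout this section. We first estimate ages. We then find the sources as the places of greatest age, and join each node to a source through nodes that are as old as possible.

\subsection{Estimation of Ages}

Along a fixed path leading away from its source, an infection advances like a Poisson process of rate one. The number of infected nodes on such a path beyond $v$ therefore has mean about $h(v)$, whatever the degrees are. Its variance is also about $h(v)$. We remove most of that variance by averaging over paths that separate quickly.

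Let $L=\lceil15\Delta\log N\rceil$. Let $\TT$ be the tree of depth $L$, with root $o$ at level $0$, in which a vertex at level $j<L$ has two children if $j\in\{2^i,2^i+1:i\ge1\}$ and one child otherwise. Level $j\ge1$ has between $j^2/8$ and $j^2$ vertices. For $z\ne o$, let $\mu(z)$ be the reciprocal of the number of vertices on its level.

The \textbf{probe} at a half-edge $e$ maps $\TT$ into $G$ as follows. The root goes to the node of $e$, and the first edge leaves through $e$. After entering a node through its $i$th half-edge, we continue through half-edge $i+1$, and also through $i+2$ if $\TT$ branches there. Indices are cyclic. The value of the probe is
\[
g(e)=\sum_{z\ne o}\mu(z)\,\mathbf 1\{\text{the path from $o$ to $z$ is mapped into }A\}.
\]
Thus $g(e)$ is the mean number of steps for which a certain non-backtracking walk stays among infected nodes.

Let $R$ be a large odd constant. A \textbf{segment} is a directed path in the infection graph with $R$ interior nodes. The \emph{side half-edge} of an interior node of a path is its lowest-numbered half-edge not on the path. The \textbf{reading} $\rho(\pi)$ of a segment $\pi$ is the median of $g$ over its $R$ side half-edges. Let $h_{\min}(\pi)$ and $h_{\max}(\pi)$ be the least and greatest ages on $\pi$.

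We need readings to be accurate at atypical places, such as on a long chain. We therefore allow conditioning. A \textbf{skeleton} $F_0$ is a set of at most $3L$ disjoint pairs of half-edges, viewed as a graph. We write $\P_0$ for probability given that these pairs are edges of $G$ and given any values of their weights. For $0\le a\le t$ and $y\ge0$, let $\cB(\pi,a,y)$ be the event that $\cE$ holds, $\pi$ is a segment, and
\[
\big(h_{\max}(\pi)\le a\text{ and }\rho(\pi)\ge a+y\big)\quad\text{or}\quad\big(h_{\min}(\pi)\ge a\text{ and }\rho(\pi)\le a-y\big).
\]
For real $b$, let $\cC(w,b)$ be the event that $h(w)\ge\max(b,0)$ and $w$ was infected through an edge outside $F_0$.

\begin{lemma}\label{lem:read}
For every $B>0$ there is an odd $R$ such that the following holds, with $C$ also depending on $B$. Let $\pi$ be a path with $R$ interior nodes in a skeleton $F_0$, and suppose that $F_0$ uses at most two of its side half-edges. Let $w$ be a node of $F_0$ that is neither a source nor on $\pi$. Then
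\begin{align}
\P_0(\cB(\pi,a,y))&\le Ce^{-By},\label{r1}\\
\P_0(\cE\cap\cC(w,b))&\le C\theta e^{-b/2},\label{r2}\\
\P_0(\cB(\pi,a,y)\cap\cC(w,b))&\le C(\theta e^{-b/2}+N^{-c})\,e^{-By}.\label{r3}
\end{align}
Bound \eqref{r1} does not require a node $w$, and \eqref{r2} does not require a path $\pi$.
\end{lemma}

The proof is in Appendix~\ref{app:read}. From now on we set
\[
\gamma=\frac1{6\log\Delta},\qquad \delta=\frac{\gamma}{8e\Delta}\,e^{-12/(\gamma\epsilon)},\qquad B=\frac{32\Delta}{\delta\epsilon},
\]
and take $R$ from Lemma~\ref{lem:read}.

\subsection{Estimation of Infection Sources}

Steps 1--3 of Algorithm~\ref{alg} group the segments whose readings are nearly maximal. Each group yields one estimated source.

\begin{algorithm}[!t]
\caption{Age-Weighted Partitioning}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $g(e)$ for all half-edges at infected nodes, and $\rho(\pi)$ for all segments.
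\STATE Set $\hat t=\max_\pi\rho(\pi)$ and $\hat S=\emptyset$. Call $\pi$ \emph{high} if $\rho(\pi)\ge(1-\delta)\hat t$.
\STATE While some high segment is unlabeled, take one with the largest reading and add its first node $\hat s$ to $\hat S$. Give the label $\hat s$ to every unlabeled high segment whose first node is within $\gamma\hat t$ hops of $\hat s$ in the infection graph.
\STATE For each infected node $x$, find a cheapest route from $x$ (Section~\ref{sec:reg}), and give $x$ the label of its last window. If there is no route, leave $x$ unlabeled.
\end{algorithmic}
\end{algorithm}

We say that $s\in S$ and $\hat s\in\hat S$ are \textbf{matched} if, in $G$, $s$ is the unique source nearest to $\hat s$ and $\hat s$ is the unique estimate nearest to $s$. The following is proved in Appendix~\ref{app:src}.

\begin{theorem}\label{th:src}
Under Assumptions~\ref{a1} and \ref{a2}, $\P(\cE,\ |\hat S|>k)\le N^{-c}$. For every $s\in S$ and $r\ge0$,
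\[
\P(\cE,\ s\text{ is not matched to an estimate within $r$ hops})\le Ce^{-cr}+N^{-c}.
\]
\end{theorem}

Consequently, with probability at least $1-\eta-o(1)$, we have $|\hat S|=(1-o(1))k$, and $|\hat S|=k$ if $k\le N^{c/2}$.

\subsection{Estimation of Infection Regions}\label{sec:reg}

A \textbf{route} from $x$ is a walk from $x$ with at least $R+1$ edges such that every $R+1$ consecutive edges form a segment, and the last of these segments is high. We call these segments the \emph{windows} of the route. Its cost is
\[
\sum_{\text{windows }\pi}e^{-\rho(\pi)}.
\]
Step 4 is thus a Voronoi partition for a distance in which old parts of the infection graph are exponentially short. A node $x$ is \emph{correctly attributed} if its label is matched to $s(x)$. Let $\Err(a)$ be the number of nodes of age at least $a$ that are not correctly attributed.

\begin{theorem}\label{th:reg}
Under Assumptions~\ref{a1} and \ref{a2}, for every $0\le a\le t/2$,
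\[
\E[\Err(a);\cE]\le C\,\bn e^{-\lambda a}\big(\theta e^{-a/2}+N^{-c}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:reg}. A route can change region only along an edge that carried no transmission. At a node of age $b$, such an edge is present with probability $O(\theta e^{-b/2})$. Ages grow linearly along a chain, so these probabilities sum to $O(\theta)$ regardless of its length. A route could also descend to young nodes, where such edges are common, but Lemma~\ref{lem:read} shows that this is too expensive.

On $\cE$ there are at least $\bn e^{-\lambda a}/M$ nodes of age at least $a$, and $\theta\le Mn/N$. Markov's inequality therefore gives two consequences, each with probability at least $1-2\eta$. With $a=0$, the misattributed fraction is at most $C(n/N+N^{-c})$. With $a$ a large constant, at least half of the nodes of age at least $a$ are correctly attributed, and these number at least $cn$.

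Step 1 takes $O(nL)$ operations, by backward recursion over the levels of $\TT$. There are $O(n)$ segments, so Step 4 is one run of Dijkstra's algorithm on a graph of size $O(n)$. On $\cE$, outside an event of probability $N^{-c}$, Appendix~\ref{app:src} gives $|\hat S|\le k$ and $\hat t\le2t$. The searches in Step 3 then visit $O(ke^{t/3})=O(n)$ nodes. The total is $O(n\log N)$ operations.

\section{Limits on the Estimation of Infection Regions}\label{sec:lim}

\subsection{Arbitrary Estimators}

We now give the estimator $G$, $S$ and $t$, and ask it to name $s(x)$ for each infected $x$. The following is proved in Appendix~\ref{app:low}.

\begin{theorem}\label{th:low}
Suppose that Assumption~\ref{a1} holds.
\begin{enumerate}[(i)]
\item Suppose that Assumption~\ref{a2} holds, $k\ge2$ and $\theta\ge N^{-1/3}$. For every estimator, even one that is given all infection times, the number $\Err$ of wrong answers satisfies $\E[\Err;\cE]\ge c\,\theta\bn$.
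\item Suppose that $k\to\infty$ and $\theta\to\infty$. Then $n/N\to1$ in probability, and every estimator based on $(G,S,t,A)$ gives $o(N)$ correct answers in expectation.
\end{enumerate}
\end{theorem}

Part (i) matches Theorem~\ref{th:reg} at $a=0$ whenever $\theta\ge N^{-c}$. For $k\to\infty$ and $t\ge\epsilon\log N$, the two theorems give three regimes. If the infected fraction tends to zero, almost all nodes can be attributed. If it stays away from zero and one, a positive fraction can be attributed and a positive fraction cannot. If it tends to one, almost none can.

\subsection{The Voronoi Partition}

Some weighting of distances in Step 4 is necessary. The ordinary Voronoi partition, which is optimal for the trees considered in \cite{LTL}, can fail completely even when only $o(n)$ edges join different regions. The proof is in Appendix~\ref{app:vor}.

\begin{theorem}\label{th:vor}
Suppose that Assumptions~\ref{a1} and \ref{a2} hold, $t\le\log N/(20\Delta\log\Delta)$, $\theta\to0$ and $\theta\sqrt t\to\infty$. Then the fraction of infected nodes $x$ for which $s(x)$ is a nearest source in the infection graph tends to zero in probability.
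\end{theorem}

In this regime Algorithm~\ref{alg} attributes all but $o(n)$ nodes correctly, with probability at least $1-\eta-o(1)$.

\section{Conclusion}\label{sec:con}

In random networks with bounded degrees at least $3$, one snapshot determines the infection regions up to an error of the order of the infected fraction, in the range stated above. Exact infection times would improve this by at most a constant factor. With a growing number of sources, partial recovery is possible until the healthy fraction vanishes, and no longer.

The results are asymptotic. The constant $R$ in our proofs is very large, and we make no claim about practical performance. We have not found the best constant in the error. Theorem~\ref{th:low}(ii) does not cover bounded $k$, and the hypotheses of Theorem~\ref{th:vor} force $k$ to be polynomially large. Networks with many short cycles, unbounded degrees, or nodes of degree below $3$ are not treated.

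\appendices

\section{Two Tools, and Proof of Lemma \ref{lem:growth}}\label{app:growth}

\emph{Counting paths.} Let $\Gamma_1<\Gamma_2<\cdots$ be the partial sums of independent unit exponentials, and let $\Gamma_0=0$. Then
\begin{equation}\label{gam}
\P(\Gamma_\ell\le u)\le(eu/\ell)^\ell .
\end{equation}
So $G$ has a path with $L$ edges and weight at most $2\log N$ with probability at most $N(2e/15)^L\le N^{-40}$. We discard this event whenever we count nodes or pairs of nodes. The paths to be counted then have fewer than $L$ edges.

Any $q=O(L)$ given pairs of half-edges are all edges with probability at most $2D^{-q}$. There are $\nu D$ ways to choose a node with two ordered half-edges. Consider a connected graph with $q=O(L)$ edges, $b$ independent cycles and $j$ marked nodes, in which boundedly many nodes are marked or have degree other than $2$. It has $q+1-b$ nodes. The expected number of its copies in $G$ with the marked nodes at sources is therefore at most
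\begin{equation}\label{count}
C\nu^qN^{1-b}(k/N)^j .
\end{equation}
These bounds multiply for disjoint unions. Likewise, given a skeleton, the expected number of paths with $q\le L$ edges that leave it at a given node and do not return is at most $C\nu^q$.

The density of $(\Gamma_1,\dots,\Gamma_\ell)$ at $(u_1,\dots,u_\ell)$ is $e^{-u_\ell}$. Hence, for $f\ge0$ and a Poisson process $\Pi$ of rate $\nu$,
\begin{equation}\label{spine}
\sum_{\ell\ge1}\nu^\ell\,\E f(\Gamma_1,\dots,\Gamma_\ell)=\int_0^\infty\nu e^{\lambda u}\,\E f\big(\Pi\cap(0,u),u\big)\,du .
\end{equation}
In particular, the measure $\Lambda(du)=\sum_{\ell\ge0}\nu^\ell\P(\Gamma_\ell\in du)$ consists of a unit atom at $0$ and the density $\nu e^{\lambda u}$. Thus $\Lambda([0,u])\le2e^{\lambda u}$, and
\begin{equation}\label{mean}
\E|A_u|\le Cke^{\lambda u}\qquad(u\le2\log N).
\end{equation}

\emph{Exploration.} By memorylessness, the graph and the infection can be generated together. Call an unpaired half-edge at an infected node \emph{active}. Each active half-edge rings at rate $1$ and is then paired with a uniformly chosen other unpaired half-edge. If the partner is active, the step is a \emph{collision}. Otherwise the partner's node becomes infected. At any time, given the past, the remaining pairing is uniform.

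\emph{Proof of Lemma~\ref{lem:growth}.} Let $I_j$ be the number of active half-edges after $j$ steps, for $j\le c_0N$ with $c_0$ small. We have $I_0\ge3k$. The next step is a collision with probability at most $C(k+j)/N$. A collision lowers $I_j$ by $2$, and infecting a node of degree $d$ raises it by $d-2\ge1$. Since $\sum_vd_v(d_v-2)=\lambda D$, the mean increment is at least $\lambda-C(k+j)/N$. By Azuma's inequality and a union bound, with probability as close to one as we like if $K$ is large,
\[
I_j\ge3k+\lambda j-C(k+j)^2/N-Kj^{2/3}\qquad(j\le c_0N)
\]
for as long as the process runs. With probability $1-o(1)$ there is no collision in the first $(4K)^3$ steps. Together these give
\begin{equation}\label{act}
I_j\ge2k+j/2\qquad(j\le c_0N).
\end{equation}
Hence $1/I_j\le(3k+\lambda j)^{-1}+C/N+CK(k+j)^{-4/3}$. Given $(I_j)$, the waiting times are independent exponentials with means $1/I_j$, and their total variance is bounded. By Kolmogorov's inequality, with probability as close to one as we like if $K'$ is large,
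\begin{equation}\label{time}
\text{step $J$ occurs by time }\lambda^{-1}\log(1+J/k)+K'\quad\text{for all }J\le c_0N.
\end{equation}
After step $J$ at least $I_J/\Delta\ge(k+J)/(2\Delta)$ nodes are infected. This proves the first claim and the lower bound in $\cE$.

The upper bound on $|A_{t-a}|$ follows from \eqref{mean}, Markov's inequality and a sum over integers $a$, because $\lambda\ge1$. Finally, for a large constant $K$, \eqref{mean} shows that at least $N/2$ nodes are healthy at time $t-K$ with probability close to one. Generate the later infections by independent rate-one clocks on the directed edges of $G$. Each healthy node independently has no incoming clock ring during $[t-K,t]$ with probability at least $e^{-\Delta K}$. So at least $e^{-\Delta K}N/4$ nodes stay healthy with conditional probability $1-o(1)$. \qed

\section{Proof of Lemma \ref{lem:read}}\label{app:read}

\emph{Step 1: infections from outside a small subgraph.} Condition on a set $F$ of at most $(\log N)^5$ edges and on their weights. Let the edges of $F$ transmit after their given delays, and generate the rest by the exploration. Suppose that the two upper bounds in $\cE$ have held up to time $u\le t$. Then more than $N/M+1$ half-edges are unpaired, and at most $\Delta M\bn e^{-(t-u)/2}$ are active. A given healthy node is therefore infected through an edge outside $F$ at rate at most $\kappa\theta e^{-(t-u)/2}$, where $\kappa=\Delta^2M^2$.

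Until one of the two bounds fails, we can generate these infections by thinning independent Poisson processes, one for each node of $F$. Let $\beta_z$ be the largest point of a Poisson process of intensity $\kappa\theta e^{-b/2}\,db$ on $[0,\infty)$, or $-\infty$ if it has no point. We obtain a coupling in which the $\beta_z$ are independent of each other and of the weights of $F$, and
\begin{equation}\label{dom}
\text{on $\cE$, each infected node $z$ of $F$ that was infected through an edge outside $F$ has }h(z)\le\beta_z.
\end{equation}
Since $\P(\beta_z\ge b)\le2\kappa\theta e^{-b/2}$, taking $F=F_0$ proves \eqref{r2}.

\emph{Step 2: an ideal probe.} Give $\TT$ independent unit exponential weights, with path metric $\tau$. Give its non-root vertices independent variables $\beta_z$ as above. Call $z$ \emph{covered} if $\tau(z',z)\le\beta_{z'}$ for some $z'\neq o$. Let $g^-(a)$ be the sum of $\mu(z)$ over $z\ne o$ with $\tau(o,z)\le a$. Let $g^+(a)$ be the sum of $\mu(z)$ over $z\ne o$ such that each vertex between $o$ and $z$, inclusive, is covered or within $\tau$-distance $a$ of $o$. We claim that, for $0\le a\le t$,
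\begin{equation}\label{one}
\P\big(g^-(a)\le a-y\ \text{ or }\ g^+(a)\ge a+y\big)\le Ce^{-cy}.
\end{equation}
We may assume $y\le L$, since otherwise the event is empty.

As $a$ grows, each vertex $z$ on the frontier is reached at rate $1$ and adds $\mu(z)$ to $g^-$. For $\xi=\pm1$, the process
\[
\exp\Big(\xi g^-(a)-\int_0^a\sum_{z\text{ on the frontier at time }u}(e^{\xi\mu(z)}-1)\,du\Big)
\]
is a martingale of mean $1$. The frontier has total $\mu$-mass $1$ until level $L$ is reached. By \eqref{gam}, that happens before time $t$ with probability at most $e^{-L}$. Also $e^{\xi\mu}-1\le\xi\mu+\mu^2$, and $z$ stays on the frontier for at most the weight $\omega_z$ of its parent edge. So, until level $L$ is reached, the martingale is at least $\exp(\xi(g^-(a)-a)-W)$, where $W=\sum_z\mu(z)^2\omega_z$. As $\sum_z\mu(z)^2\le\sum_j8/j^2\le14$, we have $\E e^{W/2}\le e^{14}$. Splitting according to whether $W\le y/2$ gives
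\[
\P(|g^-(a)-a|\ge y)\le2e^{-y/2}+e^{14-y/4}+e^{-L}.
\]

The difference $g^+(a)-g^-(a)$ is the average, over root-to-leaf branches, of the number $X$ of consecutive covered vertices starting at the first vertex beyond distance $a$. By Jensen's inequality, \eqref{one} follows once we show $\E e^{cX}\le C$ for each fixed branch $z_1,z_2,\dots$.

The positions $\tau(o,z_i)$ are the first points of a Poisson process of rate $1$, which we extend to infinity. Give $z_i$ the mark $\zeta_i=\max_z(\beta_z-\tau(z,z_i))$, where $z$ ranges over $z_i$ and the subtree hanging off the branch at $z_i$. The marks are independent of each other and of the positions. Any $\ell$ consecutive levels contain at most $2\log_2\ell+2$ branching levels. So at most $4(1+\ell)^3$ vertices of $\TT$ are $\ell$ hops from a given vertex. For $b\ge0$, Jensen's inequality gives
\[
\P(\zeta_i<b)\ge\exp(-Ke^{-b/2}),\qquad K=8\kappa\Theta\sum_{\ell\ge0}(1+\ell)^3(2/3)^\ell .
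\]
By increasing the marks, we may take them to be identically distributed with equality here. A point can be covered only if it lies within $\zeta_i$ of some point $i$ with $\zeta_i\ge0$.

Let $r$ and $b_0$ be positive integers. The points with marks above $b_0$, in $[0,b_0]$, and below $0$ form three independent Poisson processes. The last has rate $e^{-K}$. Let $Y$ be the sum, over points of the first kind, of the length that each covers in $(a,a+r]$. One such length $\ell$ is at most $2\zeta$, so $e^{\ell/8}-1\le(\ell/8)e^{\zeta/4}$. Its integral over the position of the point is at most $2\zeta r$. Campbell's formula gives
\[
\E e^{Y/8}\le\exp\big(r\,\E[\tfrac\zeta4e^{\zeta/4};\ \zeta>b_0]\big)\le e^{r/32}
\]
for a large constant $b_0$. Hence $\P(Y\ge r/2)\le e^{-r/32}$.

If $Y<r/2$, at least $r/3$ of the unit cells of $(a,a+r]$ have a quarter of their length untouched by points of the first kind. Choose at least $r/(6b_0+6)$ of these cells with disjoint $b_0$-neighborhoods. For each, independently and with probability at least $c$, the untouched part contains a point of the third kind and the neighborhood contains no point of the second kind. Such a point is not covered. So, outside an event of probability $Ce^{-cr}$, the interval $(a,a+r]$ contains an uncovered point and at most $2r$ points in all. Thus $\P(X>2r)\le Ce^{-cr}$, which proves \eqref{one}.

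\emph{Step 3: the median.} Let $R\ge16$. Starting from $F_0$, reveal the probes at the unused side half-edges of $\pi$, one probe at a time. A pairing is a \emph{defect} if it leads to a source or to a node already seen. At a defect, stop the current probe and discard it. Also discard the probe, if any, that contains the node hit as a non-root vertex or that was to start at the half-edge hit. A probe has at most $L^3$ edges and $k\le\Theta N^{1-\epsilon}$. So, given the past, it has a defect with probability at most $N^{-\epsilon/2}$.

Let $F$ consist of $F_0$ and all revealed edges, and apply Step 1. The retained probes are disjoint copies of $\TT$. Each meets the rest of $F$ only at its root $v$, and has no source except possibly $v$. If $h(v)\ge a$, its value is at least $g^-(a)$. Suppose instead that $h(v)\le a$ and $\cE$ holds. Trace the chain of an infected vertex of the probe backwards. It stays in the probe until it reaches $v$ or a vertex infected from outside $F$. By \eqref{dom}, the value of the probe is then at most $g^+(a)$. Given the edge set $F$, the pairs $(g^-(a),g^+(a))$ of different retained probes are independent.

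On $\cB(\pi,a,y)$, at least $R/2$ probe values differ from $a$ by at least $y$ in the relevant direction. If there are fewer than $R/16$ defects, at most $R/8+2\le R/4$ side half-edges have no retained probe. So at least $R/4$ retained probes satisfy the event in \eqref{one}. Therefore
\begin{equation}\label{med}
\P_0(\cB(\pi,a,y))\le2^RN^{-\epsilon R/32}+2^R(Ce^{-cy})^{R/4},
\end{equation}
where $C$ and $c$ do not depend on $R$. The event is empty unless $y\le L=O(\log N)$. For large $R$, its probability is thus at most a constant times $e^{-2By}$. This proves \eqref{r1}.

If no revealed probe edge ends at $w$, then $\cE\cap\cC(w,b)$ implies $\beta_w\ge b$. This event is independent of the retained probes, so the bound \eqref{med} is multiplied by $2\kappa\theta e^{-b/2}$. Some probe edge ends at $w$ with probability at most $N^{-1/2}$. That case contributes at most $\min(N^{-1/2},Ce^{-2By})\le CN^{-1/4}e^{-By}$. This proves \eqref{r3}. \qed

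\section{Proof of Theorem \ref{th:src}}\label{app:src}

Let $\cU$ be the event that every path from a source with $\lceil\gamma t/4\rceil$ edges has weight greater than $2\delta t$, and that every segment satisfies
\[
h_{\min}(\pi)-\delta t/8\le\rho(\pi)\le h_{\max}(\pi)+\delta t/8 .
\]
By \eqref{gam}, the first condition fails with probability at most $N(8e\Delta\delta/\gamma)^{\gamma t/4}\le N^{-2}$. For the second, $G$ has at most $N\Delta^{R+1}$ paths with $R$ interior nodes. Apply \eqref{r1} to each, with $a\in\{0,1,\dots,\lfloor t\rfloor,t\}$ and $y=\delta t/8-1$. Our choice of $B$ gives $\P(\cE\setminus\cU)\le CN^{-2}$.

Call a segment \emph{early} if $h_{\min}\ge t-\delta t/8$. Call a source \emph{isolated} if no other source is within $3\gamma t$ hops of it in $G$. Revealing that ball takes at most $\Delta^{3\gamma t+1}=\Delta e^{t/2}$ pairings. Each hits another source with probability at most $Ck/N\le Ce^{-t}$. So a given source is isolated with probability at least $1-N^{-c}$. This remains true given a path of at most $L$ edges that contains no other source.

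Suppose that $\cU$ holds and an early segment exists. Then $t-\delta t/4\le\hat t\le t+\delta t/8$. It follows that every early segment is high, and that every high segment contains a node $v$ with $T(v)\le2\delta t$. We say that the segment \emph{belongs} to $s(v)$ for each such $v$. By $\cU$, it lies within $\gamma t/4+R+2\le\gamma t/3$ hops of $s(v)$ in the infection graph.

High segments belonging to the same source are within $2\gamma t/3\le\gamma\hat t$ hops of each other. Step 3 therefore selects at most one of them, and $|\hat S|\le k$. If $s$ is isolated, its high segments are more than $2\gamma t>\gamma\hat t$ hops from those of all other sources. This proves the following statement.
\begin{quote}
$(*)$ On $\cU$, suppose that $s$ is isolated and lies on an early segment. Then all high segments belonging to $s$ get the same label $\hat s$, and $\hat s$ is matched to $s$. The node $\hat s$ is the first node of one of these segments with the largest reading.
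\end{quote}

Fix $s\in S$. With probability at least $1-N^{-c}$, it is isolated and its ball of radius $R+1$ is a tree of total weight at most $\delta t/8$. Let $\pi_0$ be the path of $R+1$ edges from $s$ that always takes the lowest-numbered available half-edge. Then $\pi_0$ is an early segment. This proves the first claim of the theorem, and on $\cU$ it places $\hat s$ within $\gamma t/3$ hops of $s$. We work on these events and take an integer $1\le r\le\gamma t$.

The weight of $\pi_0$ exceeds $\delta r/2$ with probability at most $Ce^{-cr}$. By \eqref{r1}, we have $\rho(\pi_0)>t-\delta r$ on $\cE$, outside an event of probability $Ce^{-cr}$. By \eqref{gam}, outside an event of probability $\sum_{\ell\ge r}(2e\Delta\delta)^\ell\le2\cdot4^{-r}$, every path from $s$ with $\ell\ge r$ edges has weight greater than $2\delta\ell$.

Now let $\pi$ be a high segment belonging to $s$, at distance $\ell\ge r$ from $s$ in $G$. Its nodes in the region of $s$ have $T>2\delta\ell$. Its other nodes have $T>2\delta t\ge2\delta\ell$, by isolation and $\cU$. So $h_{\max}(\pi)\le t-2\delta\ell$. Together with a shortest path from $s$, the segment forms one of at most $C\Delta^\ell$ skeletons present in $G$. By \eqref{r1}, the probability that $\cE$ holds and some such $\pi$ has $\rho(\pi)\ge t-\delta\ell$ is at most $\sum_{\ell\ge r}C\Delta^\ell e^{-B\delta\ell}\le Ce^{-r}$. Otherwise all these segments have smaller readings than $\pi_0$, and $(*)$ places $\hat s$ within $r+R+1$ hops of $s$. \qed

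\section{Proof of Theorem \ref{th:reg}}\label{app:reg}

The sources number $k\le\bn e^{-\lambda a}N^{-\epsilon/2}$, and the event $\cE\setminus\cU$ contributes at most $C/N$. We ignore both.

\emph{Step 1: conditioning on a chain.} Consider a path $x_0,\dots,x_m$ with $m<L$ whose only source is $x_m=s$. Let $h_l$ be $t$ minus the weight of its part from $x_l$ to $s$. If the path is the chain of $x_0$, then $h(x_l)=h_l$. Suppose that, given the path and its weights, $p(h_0,\dots,h_m)$ bounds the probability that $\cE\cap\cU$ holds, the path is the chain of $x_0$, and $x_0$ is misattributed. By \eqref{count} and \eqref{spine}, the quantity to be estimated is at most
\begin{equation}\label{palm}
C\bn\int_a^te^{-\lambda h_0}\,\E^*p\;dh_0 .
\end{equation}
Under $\E^*$, the ages $h_1<\dots<h_{m-1}$ are the points in $(h_0,t)$ of a Poisson process of rate $\nu$, and $h_m=t$. We set $p=0$ if $m\ge L$.

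The range $h_0>t-\delta t/8$ contributes at most $C\bn e^{-\lambda a}N^{-c}$, since $a\le t/2$. For smaller $h_0$, the interval $(t-\delta t/8,t)$ contains at least $R+1$ Poisson points except with probability $N^{-c}$. Also $s$ is isolated except with conditional probability $N^{-c}$. We may therefore assume that $s$ is isolated and that the chain ends with an early segment. The chain is then a route, and $(*)$ applies.

\emph{Step 2: the form of an error.} If the cheapest route from $x_0$ stays in the transmission forest, its last window lies in the region of $s$. That window belongs to $s$, so $x_0$ is correctly attributed. An error thus requires a first edge $uw$ of the route that is outside the forest. Routes do not backtrack. Before this edge, the route therefore climbs the chain to some $x_i$ and then descends the forest along a path $x_i=u_0,u_1,\dots,u_\ell=u$, with $\ell\ge0$. We have $i<m$, because a proper extension of the chain costs more than the chain. Put
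\[
j=\max(i-R,0),\qquad H=h_j,\qquad Z=\sum_{l=j}^me^{-(h_l-H)/2},
\]
\[
q=\max(\ell-R-1,0),\qquad b=h(u_q),\qquad y=\tfrac12(H-b-\log Z).
\]
Let $\pi_l=(x_l,\dots,x_{l+R+1})$, for $0\le l\le m-R-1$, be the windows of the chain. Those with $l<j$ are also windows of the cheapest route.

Suppose that $y>0$. Since $Z\ge1$, we have $b<h_i$, so $q\ge1$. Then $\pi=(u_q,\dots,u_\ell)$ is a window of the cheapest route, and $h_{\max}(\pi)=b$. Comparing the two routes gives
\[
e^{-\rho(\pi)}\le\sum_{l\ge j}e^{-\rho(\pi_l)}.
\]
If $\rho(\pi)<b+y$, the left side exceeds $e^{-b-y}$. If $\rho(\pi_l)>h_l-y-(h_l-H)/2$ for all $l\ge j$, the right side is at most $Ze^{y-H}=e^{-b-y}$. These cannot both hold. So one of the events
\begin{equation}\label{alt}
\cB(\pi,b,y),\qquad \cB\big(\pi_l,\,h_l,\,y+(h_l-H)/2\big)\quad(l\ge j)
\end{equation}
occurs.

\emph{Step 3: the probability of a given descent.} Condition also on the descending path and its weights. Read $b$ and $h(u)$ as the values computed from these weights, which are the true ages in the event under study. Fix the half-edge at $u$ through which the route leaves, and reveal its edge $uw$. The resulting skeleton uses at most two side half-edges of each path in \eqref{alt}.

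With probability at most $N^{-c}$, the node $w$ is a source or lies on the chain or the descent. In that case we use \eqref{r1} if $y>0$, and the trivial bound otherwise. In the remaining case $uw$ is the only skeleton edge at $w$. As it is not a forest edge, $\cC(w,h(u)-\omega_{uw})$ occurs. We then use \eqref{r3} if $y>0$ and \eqref{r2} otherwise, and average using $\E e^{\omega_{uw}/2}=2$.

Since $B\ge2\nu$, the exponential factors for the events \eqref{alt} sum to at most $2Ze^{-2\nu y}=2Z^{\nu+1}e^{-\nu(H-b)}$. If $y\le0$, this expression is at least $1$. In all cases, the probability of an error through the given descent and half-edge is at most
\begin{equation}\label{desc}
CZ^{\nu+1}\big(\theta e^{-h(u)/2}+N^{-c}\big)\min\big(1,e^{-\nu(H-b)}\big).
\end{equation}

\emph{Step 4: summing over descents.} The expected number of choices of $u_0,\dots,u_q$ is at most $C\nu^q$. There are at most $C$ choices for the remaining edges, of which there are at most $R+1$, and for the final half-edge. Averaging over the weights of those edges replaces $e^{-h(u)/2}$ by at most $2^{R+1}e^{-b/2}$. Write $\phi(b)=(\theta e^{-b/2}+N^{-c})\min(1,e^{-\nu(H-b)})$. For fixed $i$, the sum of \eqref{desc} is at most
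\[
CZ^{\nu+1}\int\phi(h_i-z)\,\Lambda(dz)\le CZ^{\nu+1}e^{\lambda(h_i-H)}\big(\theta e^{-H/2}+N^{-c}\big).
\]
The integral converges because $\lambda+\frac12-\nu=-\frac12$.

It remains to take $\E^*$ and sum over $i<\min(m,L)$. Extend the Poisson process beyond $t$, with points $\tilde h_1<\tilde h_2<\cdots$ and $\tilde h_0=h_0$. Then $h_l=\tilde h_l$ for $l<m$, and
\[
Z\le R+1+\tilde Z,\qquad \tilde Z=\sum_{l\ge i}e^{-(\tilde h_l-\tilde h_i)/2}.
\]
The variables $\tilde h_j$, $\tilde h_i-\tilde h_j$ and $\tilde Z$ are independent. By Campbell's formula, $\tilde Z$ has bounded moments of every order. The gaps are exponential with rate $\nu$, so
\[
\E e^{\lambda(\tilde h_i-\tilde h_j)}\le\nu^R,\qquad \E e^{-\tilde h_j/2}=e^{-h_0/2}\Big(\frac{\nu}{\nu+1/2}\Big)^j .
\]
The sum over $i$ is therefore at most $C(\theta e^{-h_0/2}+LN^{-c})$. Substituting this in \eqref{palm} and decreasing $c$ proves the theorem. \qed

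\section{Proof of Theorem \ref{th:low}}\label{app:low}

\emph{Part (i).} Given $G$ and all infection times, the edge through which a node was infected is uniform among its edges to earlier nodes, independently for different nodes. Call an edge \emph{mixed} if it joins infected nodes of different regions that are not both sources. Give the estimator also the infecting edges of all nodes earlier than $w$. This determines whether $w$ has earlier neighbors in two different regions. If it has, any answer for $w$ is wrong with probability at least $1/\Delta$. The later endpoint of every mixed edge is such a node, and $\cE$ is determined by the infection times. Hence
\[
\E[\Err;\cE]\ge\Delta^{-2}\,\E[\text{number of mixed edges};\ \cE].
\]

Run the exploration, and let $J=\lfloor c_1\bn\rfloor$ with $c_1$ small. With probability at least $3/4$, \eqref{act} holds and, by \eqref{time}, step $J$ occurs before time $t$. While \eqref{act} holds, step $j+1$ is a collision with conditional probability at least $j/(2D)$. Moreover $J^2/N\to\infty$. So, with probability at least $1/3$, these events and $\cE$ hold and the first $J$ steps include at least $c\bn^2/N$ collisions.

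Condition on the times of all steps and on which node, if any, each step infects. This determines the events just listed. The half-edge that rings is still uniform among the active ones, and a collision uses a uniform pair. Let $p_j$ be the conditional probability that a uniform pair of active half-edges after step $j$ lies in two different regions. Since $k\ge2$, we have $p_0\ge3/(\Delta+2)$. A collision leaves this probability unchanged. An infection of a node of degree $d$ replaces a uniform active half-edge by $d-1$ half-edges of the same region, so
\[
p_{j+1}=p_j\Big(1-\frac{(d-1)(d-2)}{I_{j+1}(I_{j+1}-1)}\Big).
\]
By \eqref{act}, each factor is at least $c$ and the subtracted terms have bounded sum. Thus $p_j\ge c$ for $j\le J$, and each of the collisions joins different regions with conditional probability at least $c$. The expected number of edges between two sources is $O(k^2/N)=o(\bn^2/N)$. This proves (i).

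\emph{Part (ii).} Let $x$ be a uniform random node and $t_0=\lambda^{-1}\log(N/k)$, so that $t-t_0\to\infty$. We first show that $T(x)-t_0$ is tight. The lower tail follows from \eqref{mean}. For the upper tail, Lemma~\ref{lem:growth} gives $|A_{t_0}|\ge N/M$ with probability close to one. We use the following known fact \cite[Lemma 5.3]{BKW}. For degrees in $[3,\Delta]$ there is $\alpha>0$ such that, with probability $1-o(1)$, at least $\alpha\min(|X|,N-|X|)$ edges of $G$ leave every node set $X$. Infections occur at this rate or faster, so any fixed fraction below one is reached in a further time that is tight. This proves tightness, and also $n/N\to1$.

Fix $r$, and let $E_r$ be the set of edges with an endpoint within $r-1$ hops of $x$. Let $\omega'$ equal an independent copy of $\omega$ on $E_r$, and equal $\omega$ elsewhere. Primes refer to $\omega'$. Let $W=\sum_{e\in E_r}(\omega_e+\omega'_e)$, which is tight for fixed $r$. Given $G$, $x$, the weights outside $E_r$ and any randomness of the estimator, the two outbreaks are independent and identically distributed. By Jensen's inequality,
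\begin{equation}\label{rep}
\P(\text{the answer for $x$ is correct})^2\le\P(A\ne A')+\P(s(x)=s'(x)).
\end{equation}

We show that the first term tends to zero for fixed $r$. Choose $K$, and then $r'$, so that the following hold with probability as close to one as we like: $W\le K$; $|T(x)-t_0|\le K$; and every node within $r$ hops of $x$ is \emph{slow}, meaning that no path of $r'$ edges from it has weight at most $4K$. The last condition can be met by \eqref{gam}.

Suppose that these hold and $v\in A\setminus A'$. Then $T(v)>t-K$, and the chain of $v$ passes through a node $z$ within $r$ hops of $x$. This node is slow and satisfies $|T(z)-t_0|\le2K$. Let $Y$ be the set of infected nodes with $T>t-K$. By tightness, $\E|Y|=o(N)$. Let $X$ be the set of slow nodes $z$ with $|T(z)-t_0|\le2K$ that lie on the chain of a node in $Y$. Two such nodes on one chain are fewer than $r'$ edges apart, so $|X|\le r'|Y|$. The set $X$ does not depend on $x$. Hence $x$ is within $r$ hops of $X$ with probability $o(1)$. By symmetry between $A$ and $A'$, we get $\P(A\ne A')\to0$.

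For the second term, choose $K$ independent of $r$, and then $K'$, so that $T(x),T'(x)\le t_0+K$ and $W\le K'$ with probability as close to one as we like. We work on this event and put $u=t_0+K+K'$. Let $\mathcal D$ be the event that some path from $x$ to $s(x)$, other than the chain, has $\omega$-weight at most $u$.

On $\mathcal D$, add to the chain the first excursion of that path away from it. The result consists of a stem from $x$, two arms, and a stem to the source. Both paths through it have weight at most $u$, because the final stem is a lightest path. By \eqref{count},
\[
\P(\mathcal D)\le\frac{Ck}{N^2}\iint e^{2\lambda(u-z_1-z_2)}\Lambda(dz_1)\Lambda(dz_2)+o(1)\le\frac{Ce^{2\lambda(K+K')}}{k}+o(1)\to0 .
\]

Suppose that $\mathcal D$ fails and $s'(x)=s(x)$. The $\omega'$-chain has $\omega$-weight at most $u$, so the two chains coincide. This path has at least $r$ edges with probability $1-o(1)$, since $k=o(N)$. Its first $r$ edges from $x$ lie in $E_r$. No later edge does, because a shortcut through $E_r$ would then produce $\mathcal D$. The weight of the rest of the path is therefore at most $t_0+K-\max(\Gamma_r,\Gamma_r')$, where $\Gamma_r$ and $\Gamma'_r$ are the two independent weights of the first $r$ edges. By \eqref{count}, such a path exists with probability at most $o(1)$ plus
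\[
C\frac kN\,\nu^r\,\E e^{\lambda(t_0+K-(\Gamma_r+\Gamma_r')/2)}=Ce^{\lambda K}\Big(\frac{4\nu}{(\nu+1)^2}\Big)^r\le Ce^{\lambda K}(8/9)^r .
\]
Let $N\to\infty$ and then $r\to\infty$ in \eqref{rep}. This proves (ii). \qed

\section{Proof of Theorem \ref{th:vor}}\label{app:vor}

All $o(\cdot)$ bounds on random quantities here hold in probability. By Lemma~\ref{lem:growth}, both $n/\bn$ and $\bn/n$ are tight. Let $\hop(x)$ be the number of edges in the chain of $x$.

Put $L'=\lceil8\Delta t\rceil$. By \eqref{gam}, only $o(\bn)$ infected nodes have $\hop(x)\ge L'$. Given a shorter path from $x$ to a source, revealing the ball of radius $L'$ about $x$ closes a cycle with probability at most $C\Delta^{2L'}/N=o(1)$. By \eqref{count} and \eqref{spine}, all but $o(\bn)$ infected nodes $x$ are therefore at distance exactly $\hop(x)$ from $s(x)$. It suffices to show that almost every infected $x$ has a path shorter than $\hop(x)$ to some source, within the infection graph.

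Let $n_\ell$ be the number of infected nodes with $\hop(x)=\ell$. A Poisson variable of mean $\nu u$ takes each value with probability at most $C/\sqrt{1+u}$. So \eqref{spine} gives $\nu^\ell\P(\Gamma_\ell\le u)\le Ce^{\lambda u}/\sqrt{1+u}$. Count pairs of nodes by \eqref{count}, according to whether their chains are disjoint or separate at a node infected at time $z$. This gives
\begin{equation}\label{anti}
\E\sum_\ell n_\ell^2\le\frac{C\bn^2}{\sqrt t}+Ck\int_{[0,t]}\frac{e^{2\lambda(t-z)}}{\sqrt{1+t-z}}\,\Lambda(dz)\le\frac{C\bn^2}{\sqrt t}.
\end{equation}

Choose an integer $p$ with $p\theta\to\infty$ and $p/\sqrt t\to0$. Run the exploration to time $t$. From each transmission tree, repeatedly remove a minimal descendant subtree with at least $p$ nodes. This yields connected \emph{pieces} with between $p$ and $\Delta p$ nodes, and leaves at most $kp=o(\bn)$ nodes. Since degrees are at least $3$, each piece has at least $p$ half-edges that are not on its own tree edges. At most $n/p$ forest edges were cut. There are $o(\bn)$ collisions, because each step is a collision with probability $O(\theta)$ while $O(\bn)$ nodes are infected. So all but $o(\bn)$ nodes lie in pieces with at least $p/2$ active half-edges. Call such pieces \emph{rich}.

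Fix $\xi>0$. Give each active half-edge the hop count of its node. Let $\ell^*$ be the least $\ell$ such that at least $\xi\bn$ active half-edges have hop count at most $\ell$, or $\infty$ if there is none. Hop counts within a piece differ by less than $\Delta p$. So at most $2\xi\bn/p$ rich pieces contain a node with $\hop(x)<\ell^*-\Delta p$, and they contain at most $2\Delta\xi\bn$ nodes. By \eqref{anti} and the Cauchy--Schwarz inequality, only $o(\bn)$ nodes have $|\hop(x)-\ell^*|\le\Delta p$.

Finally, let $x$ lie in a rich piece and have $\hop(x)>\ell^*+\Delta p$. Complete the pairing uniformly, beginning with the active half-edges of this piece. This takes at least $p/4$ draws. Except with probability $(1-\xi\bn/D)^{p/4}=o(1)$, one of them is paired with an active half-edge of hop count at most $\ell^*$. Then $x$ is within $\Delta p+\ell^*<\hop(x)$ hops of a source in the infection graph. In total, at most $(2\Delta\xi+o(1))\bn$ nodes have their own source as a nearest source. Since $\xi$ is arbitrary, the theorem follows. \qed

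\begin{thebibliography}{99}
\bibitem{LTL} W. Luo, W. P. Tay, and M. Leng, ``Identifying infection sources and regions in large networks,'' \emph{IEEE Trans. Signal Process.}, vol. 61, 2013. arXiv:1204.0354.
\bibitem{SZ11} D. Shah and T. Zaman, ``Rumors in a network: Who's the culprit?'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{SZ16} D. Shah and T. Zaman, ``Finding rumor sources on random trees,'' \emph{Oper. Res.}, vol. 64, 2016.
\bibitem{KL} J. Khim and P.-L. Loh, ``Confidence sets for the source of a diffusion in regular trees,'' arXiv:1510.05461.
\bibitem{CZY} Z. Chen, K. Zhu, and L. Ying, ``Detecting multiple information sources in networks under the SIR model,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol. 3, 2016.
\bibitem{ZCY} K. Zhu, Z. Chen, and L. Ying, ``Catch'em all: Locating multiple diffusion sources in networks with partial observations,'' arXiv:1611.06963.
\bibitem{Ng} H. T. Nguyen et al., ``Multiple infection sources identification with provable guarantees,'' arXiv:1608.06492.
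\bibitem{Gh} D. Ghio, A. L. M. Aragon, I. Biazzo, and L. Zdeborov\'a, ``Bayes-optimal inference for spreading processes on random networks,'' arXiv:2303.17704.
\bibitem{Zhan} X.-X. Zhan et al., ``Source detection in complex networks: Observability, identifiability, and inference frameworks,'' arXiv:2611.34652.
\bibitem{CX} H. Crane and M. Xu, ``Root and community inference on the latent growth process of a network,'' \emph{J. R. Stat. Soc. B}, vol. 86, 2024.
\bibitem{WX} J. Wang and M. Xu, ``Community detection on a randomly growing network,'' arXiv:2606.07447.
\bibitem{ADMP} T. Antunovi\'c, Y. Dekel, E. Mossel, and Y. Peres, ``Competing first passage percolation on random regular graphs,'' arXiv:1109.2575.
\bibitem{BHH} S. Bhamidi, R. van der Hofstad, and G. Hooghiemstra, ``First passage percolation on random graphs with finite mean degrees,'' \emph{Ann. Appl. Probab.}, vol. 20, 2010.
\bibitem{LPP} R. Lyons, R. Pemantle, and Y. Peres, ``Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes,'' \emph{Ann. Probab.}, vol. 23, 1995.
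\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, ``Broadcasting on trees and the Ising model,'' \emph{Ann. Appl. Probab.}, vol. 10, 2000.
\bibitem{BKS} I. Benjamini, G. Kalai, and O. Schramm, ``Noise sensitivity of Boolean functions and applications to percolation,'' \emph{Publ. Math. IH\'ES}, vol. 90, 1999.
\bibitem{Bol} B. Bollob\'as, ``A probabilistic proof of an asymptotic formula for the number of labelled regular graphs,'' \emph{European J. Combin.}, vol. 1, 1980.
\bibitem{BKW} I. Benjamini, G. Kozma, and N. Wormald, ``The mixing time of the giant component of a random graph,'' \emph{Random Struct. Algorithms}, vol. 45, 2014.
\end{thebibliography}
\end{document}
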